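\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand\Prob{{\mathbb P}}
\newcommand\E{{\mathbb E}}
\newcommand\V{{\rm Var}}
\newcommand\ii{{\rm i}}
\newcommand\ee{{\rm e}}
\newcommand\dK{{\rm d_K}}
\newcommand\wt{\widetilde}
\newcommand\wh{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Exact Rate of Normal Approximation for the\\ Average Jaccard Index of Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Guo and Hu proved that the average Jaccard index of $G(n,p)$ is asymptotically normal
when $np\to\infty$ and $n^2(1-p)\to\infty$. Under the same two conditions, we determine how accurate
a normal approximation can be. The Kolmogorov distance from this index to the nearest normal law has exact order
\[
\frac{|p-p_*|}{n\sqrt{p(1-p)}}+\frac1{n^2},\qquad p_*=\frac{1+\sqrt{33}}8,
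\]
while the error with their normalization has exact order $1/(np\sqrt{1-p})$.
In the same range, the one-term Edgeworth expansion is valid if and only if $n(1-p)^2\to\infty$.
Expansions of every order are valid when $p$ is bounded away from 0 and 1.
\end{abstract}

\section{Introduction}

The {\em Jaccard index} of two finite sets is the proportion of their union that lies in both of them.
Applied to neighborhoods, it measures the similarity of two vertices of a graph.
Let $J_n$ be its average over all vertex pairs of the Erd\H{o}s--R\'enyi graph $G(n,p)$, and put $q=1-p$.
Feng, Guo and Hu~\cite{fgh} proved that
\[
W_n^\circ=\frac{n(2-p)^2}{\sqrt{8pq}}\Big(J_n-\frac p{2-p}\Big)
\]
converges in distribution to a standard normal variable whenever
\begin{align}\label{cond}
np\to\infty\quad\mbox{and}\quad n^2q\to\infty.
\end{align}
They give no rate of convergence, and we know of none in later work.

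For subgraph counts and some other functionals of $G(n,p)$, upper bounds on the Kolmogorov distance
have been obtained by the discrete Malliavin--Stein method~\cite{ertz,krt,ps}.
Local limit theorems for connected subgraph counts in dense random graphs are proved in~\cite{berk,ss}.
Zhang and Xia~\cite{zx} found Edgeworth expansions for subgraph densities in graphon models, and observed that
a lower order term can smooth a lattice leading term. Their nondegeneracy assumption excludes $G(n,p)$.
On a fixed Wiener chaos, Nourdin and Peccati~\cite{np15} showed that the third and fourth cumulants
determine the exact rate in total variation.

This paper shows how far the normal approximation of~\cite{fgh} can be improved, by proving matching
upper and lower bounds in the whole range~\eqref{cond}. The error for $W_n^\circ$ has order $1/(np\sqrt q)$.
No choice of centering and scaling gives an error of smaller order than
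\begin{align}\label{eps}
\varepsilon_n=\frac{|p-p_*|}{n\sqrt{pq}}+\frac1{n^2},\qquad p_*=\frac{1+\sqrt{33}}8=0.8430\ldots,
\end{align}
and the exact mean and variance attain this order.
For example, if $np=\log n$, the error is of order $1/\log n$ for $W_n^\circ$, while the best possible order is $(n\log n)^{-1/2}$.
For fixed $p\in(0,1)$ the best order is $1/n$, except at $p_*$, where it is $1/n^2$.
To first order $J_n$ is an affine function of the number of edges, whose atoms have size of order $1/n$.
So at $p_*$ the index is closer to normal than its own linear part by a factor of order $n$.

We borrow three ideas. A differential equation for the characteristic function goes back to Tikhomirov~\cite{tikh}.
Iterated integration by parts was used to express cumulants in~\cite{np10}.
The combination of decoupling and hypercontractivity in Lemma~\ref{high} follows~\cite{berk,ss}.
The estimates specific to $J_n$ deal with its random denominators, for mean degrees that may grow arbitrarily slowly.

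We assume~\eqref{cond} throughout, and write
\[
d=np,\qquad N=\binom n2,\qquad s=\sqrt{Npq},\qquad g(x)=\frac x{2-x}.
\]
By the {\em dense case} we mean that $p$ is bounded away from 0 and 1.
All estimates are for large $n$. Positive constants $c,C$ may change from line to line and may depend on the sequence $p(n)$ and on
parameters declared fixed. We write $x\asymp y$ if $c\le x/y\le C$, and $\|\cdot\|_r$ for the $L^r$ norm.
The variable $Z$ is standard normal with distribution function $\Phi$, and
$\dK(X,Y)=\sup_x|\Prob(X\le x)-\Prob(Y\le x)|$.

Section 2 computes the variance and the third and fourth cumulants of $J_n$.
Section 3 states and proves the main results.

\section{Cumulants of the average Jaccard index}

Let $I_e$ be the indicator that the pair $e$ is an edge of $G(n,p)$, and let $d_i$ be the degree of the vertex $i$.
As in~\cite{fgh}, set
\[
S_{ij}=\sum_{k\ne i,j}I_{ik}I_{jk},\qquad T_{ij}=\sum_{k\ne i,j}I_{ik}\vee I_{jk},\qquad
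J_{ij}=\frac{S_{ij}}{T_{ij}},\qquad J_n=\frac1N\sum_{i<j}J_{ij},
\]
with $J_{ij}=g(p)$ if $T_{ij}=0$. Suppose for a moment that the edges at $i$ and at $j$ have probabilities $x$ and $y$,
with the value $g(p)$ in this convention unchanged. Conditioning on $T_{ij}$, as in~\cite{fgh}, shows that the mean of $J_{ij}-g(p)$ is
\begin{align}\label{mean}
h(x,y)=\Big(\frac{xy}{x+y-xy}-g(p)\Big)\Big(1-\big((1-x)(1-y)\big)^{n-2}\Big).
\end{align}
In particular, $F=N(J_n-g(p))$ has mean zero. Let $\kappa_r$ be its $r$th cumulant, and put
\[
\sigma^2=\kappa_2,\qquad \alpha_r=\frac{\kappa_r}{\sigma^r},\qquad W_n=\frac F\sigma=\frac{J_n-\E J_n}{\sqrt{\V[J_n]}}.
\]

We recall some standard calculus for a function $G$ of the edge indicators (see, e.g., \cite{ertz,od}).
Let $\xi_e=I_e-p$ and $\Delta_eG=G|_{I_e=1}-G|_{I_e=0}$. Flipping $I_e$ changes $G$ by $\nabla_eG=(1-2I_e)\Delta_eG$.
For a set $B$ of pairs, write $\Delta_B=\prod_{e\in B}\Delta_e$ and $\xi^B=\prod_{e\in B}\xi_e$, and let $v(B)$ be the number of vertices of $B$.
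We abbreviate $\Delta_e\Delta_f$ to $\Delta_{ef}$, so that $\Delta_{ee}=0$.
Then $G=\sum_B\wh G(B)\xi^B$ with $\wh G(B)=\E\Delta_BG$, and
\begin{align}\label{pars}
\sum_{|B|=j}(pq)^j\E|\Delta_BG|^2=\sum_B\binom{|B|}j(pq)^{|B|}|\wh G(B)|^2.
\end{align}
In particular, $\V[G]\le{\cal D}(G):=pq\sum_e\E|\Delta_eG|^2$.
Iterating $\nabla_e(GH)=G\nabla_eH+H\nabla_eG+\nabla_eG\nabla_eH$ gives
\begin{align}\label{prod}
|\Delta_B(G_0\cdots G_l)|\le\sum_{B_0\cup\dots\cup B_l=B}\ \prod_{k=0}^l|\Delta_{B_k}G_k|.
\end{align}
Put $\wt G=\sum_{B\ne\emptyset}\wh G(B)\xi^B/|B|$. Since $G-\E G=\sum_e\xi_e\Delta_e\wt G$, we have for every $H$
\begin{align}\label{ibp}
\E[(G-\E G)H]=pq\sum_e\E[\Delta_e\wt G\,\Delta_eH]=-\frac12\sum_e\E[\xi_e\,\Delta_e\wt G\,\nabla_eH].
\end{align}
Let $P_t$ be the averaging operator that resamples each indicator with probability $1-t$. It is a contraction of every $L^r$, and for $B\ne\emptyset$,
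\begin{align}\label{tilde}
|\Delta_B\wt G|=\Big|\int_0^1t^{|B|-1}P_t\Delta_BG\,{\rm d}t\Big|\le\int_0^1P_t|\Delta_BG|\,{\rm d}t.
\end{align}

\subsection{Effect of changing edges}

A {\em weight} is a function $\mu$ from vertex pairs to $[0,1]$ such that $\sum_j\mu_{ij}\le d$ for every $i$.
Write $\mu^B=\prod_{e\in B}\mu_e$, $\nu_e=I_e+\mu_e$, and
\[
Y_i(\mu)=1+\frac d{1+d_i}+\frac1d\sum_k\nu_{ik}+\frac1{d^2}\sum_{k,j}\nu_{ik}\nu_{kj}.
\]

\begin{lemma}\label{diff}
Fix $m$. Let $\mu$ be a weight, let $1\le|A|\le m$, and let $Y$ be the maximum of $Y_i(\mu)$ over the vertices of $A$. For every graph,
\[
\sum_{B\supseteq A,\ |B|\le m}\mu^{B\setminus A}|\Delta_BF|\le CY^Cd^{-\min\{|A|-1,2\}}.
\]
\end{lemma}

\begin{proof}
The difference $\Delta_BJ_{ij}$ vanishes unless each pair in $B$ has exactly one end in $\{i,j\}$.
So it suffices to fix an end $i$ of one pair in $A$ and to sum over $j$.
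Call $\{ik,jk\}$ the $k$th column, and write
\[
J_{ij}=\sum_{k\ne i,j}\frac{I_{ik}I_{jk}}{1+\sum_{l\ne i,j,k}I_{il}\vee I_{jl}}+g(p){\bf 1}(T_{ij}=0).
\]
Consider a function of $\sum_lI_{il}\vee I_{jl}$. Differencing it in one or both pairs of a column gives $0$ or $\pm1$ times its forward difference,
evaluated without that column. The $t$th forward differences of $1/(1+x)$ and ${\bf 1}(x=0)$ are bounded in absolute value by
$t!(1+x)^{-t-1}$ and $(1+x)^{-t}$. They are evaluated at integers $x\ge\max\{0,d_i-m-2\}$. Hence, if $B$ meets $t$ columns,
\begin{align}\label{col}
|\Delta_BJ_{ij}|\le\frac C{(1+d_i)^t}\Big(p+\frac{S_{ij}}{1+d_i}+\sum_{k}\ \prod_{f\in\{ik,jk\}\setminus B}I_f\Big),
\end{align}
where $k$ runs over these $t$ columns.

Let $A$ meet $t_0$ columns. In the weighted sum over $B$, each of them contributes a factor at most $2/(1+d_i)\le2Y/d$.
Each further column, summed over its position, contributes
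\[
\sum_k\frac{\mu_{ik}+\mu_{jk}+\mu_{ik}\mu_{jk}}{1+d_i}\le3Y.
\]
If some pair in $A$ misses $i$, there are at most two choices of $j$. The bracket in~\eqref{col} is at most $m+2$, and
$t_0\ge\lceil|A|/2\rceil\ge\min\{|A|-1,2\}$, so the bound follows.

Otherwise $t_0=|A|$, and we sum the terms of the bracket over $j$. The first two give at most $d$ and $dY^2$.
The term of a column $k$ met by $A$ gives $\sum_j(I_{jk}+\mu_{jk})\le dY$.
The term of a further column, together with the weight and the factor $1/(1+d_i)$ of that column, gives at most
$\sum_{k,j}\nu_{ik}\nu_{kj}/(1+d_i)\le dY^2$. The total is at most $CY^Cd^{1-|A|}$.
\end{proof}

We use Lemma~\ref{diff} in two ways. First take $\mu\equiv p$.
All moments of $d_i/d$ and $d/(1+d_i)$ are bounded, by Chernoff's bounds~\cite[Section 2.1]{jlr}.
The same holds for the last term of $Y_i(\mu)$, by conditioning on the edges at $i$ and applying Minkowski's inequality.
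So for fixed $m\ge3$ there are variables $X_e$, with $\|X_e\|_r=O(1)$ for every fixed $r$, such that
\begin{align}\label{local}
\sum_{B\ni e,\ |B|\le m}p^{|B|-1}|\Delta_BF|\le X_e,\qquad
|\Delta_BF|\le d^{1-|B|}\max_{e\in B}X_e\quad(1\le|B|\le3).
\end{align}
Multiplying these two bounds gives, for $j=1,2,3$,
\begin{align}\label{l2}
\sum_{|B|=j}(pq)^j\E(\Delta_BF)^2\le pq^jd^{1-j}\sum_e\E X_e^2=O\big(s^2(q/d)^{j-1}\big).
\end{align}

For the second use, define the random seminorms
\[
[G]_m=\sup_\mu\ \max_{1\le|A|\le m}\ \sum_{B\supseteq A,\ |B|\le m}\mu^{B\setminus A}|\Delta_BG|,
\]
and let $M=1+\max_id_i/d+\max_id/(1+d_i)\le3n$.
For every graph, $|\xi|/M$ is a weight, and $Y_i(\mu)\le4M^2$ for all weights $\mu$.
Put $\Lambda=1$ if $d\ge\log^2n$, and $\Lambda=\log^2n$ otherwise. In both cases $\Lambda=s^{o(1)}$.
Lemma~\ref{diff} and Chernoff's bounds give
\begin{align}\label{global}
[F]_m\le CM^C,\qquad \Prob(M>C\Lambda)=O(n^{-D})\quad\mbox{for every fixed }D.
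\end{align}

\subsection{Variance}

Let $\bar g(x)=h(x,x)$. Taking the mean of $F$ in $G(n,x)$ gives $\sum_B\wh F(B)(x-p)^{|B|}=N\bar g(x)$. Therefore
\[
F=aL+R,\qquad L=\sum_e\xi_e,\qquad a=\bar g'(p)=g'(p)(1-q^{2n-4})\asymp1,
\]
where $R$ collects the terms with $|B|\ge2$. By symmetry and~\eqref{l2},
\begin{align}\label{dR}
\E(\Delta_eR)^2=\V[\Delta_eF]\le pq\sum_f\E(\Delta_{ef}F)^2=O(q/d).
\end{align}

For $r\ge2$, let $b_r=\wh F(B)$, where $B$ is a star with $r$ edges and center $1$.
Each of the $n-1-r$ indices $J_{1j}$ with $j$ outside the star contributes
$\partial_x^rh(p,p)/((n-2)\cdots(n-1-r))$ to $b_r$. Here
\[
\partial_x^r\frac{px}{p+qx}\Big|_{x=p}=\frac{(-1)^{r+1}r!\,q^{r-1}}{p^{r-1}(2-p)^{r+1}}.
\]
The last factor in~\eqref{mean} changes this derivative by an exponentially small amount in the dense case.
For $r=2$ it changes it by $O(d\ee^{-d}/p)=o(1/p)$ in all cases.

No other index contributes, except that of the two leaves when $r=2$.
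Let $T\sim{\rm Bin}(n-3,1-q^2)$ count their union neighborhood without the center.
Conditioning on $T$ shows that this contribution is
\[
\E\Big[\frac{g(p)T+1}{T+1}-\frac{2g(p)T}{T+1}+g(p)\Big]=(1+g(p))\,\E\frac1{T+1}=\frac{2(1-q^{2n-4})}{(n-2)p(2-p)^2}.
\]
Thus
\begin{align}\label{stars}
b_2\sim\frac2{d(2-p)^3},\qquad\mbox{and}\qquad|b_r|\asymp n^{1-r}\ \mbox{ in the dense case, for each fixed }r\ge2.
\end{align}

The stars with two edges contribute $n\binom{n-1}2(pq)^2b_2^2\sim2nq^2/(2-p)^6$ to $\E R^2$.
For disjoint $e,f$, symmetry and~\eqref{local} give $\wh F(\{e,f\})=O(1/(n^2p))$, so such sets contribute $O(q^2)$.
By~\eqref{pars} and~\eqref{l2}, the sets with $|B|\ge3$ contribute $O(nq^3/d)$. We have proved the following.

\begin{proposition}\label{var}
Under~\eqref{cond}, we have $\sigma^2=a^2s^2+\E R^2\asymp s^2$ and $\E R^2\sim2nq^2/(2-p)^6$.
All but $o(nq^2)$ of $\E R^2$ comes from the stars with two edges.
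\end{proposition}

\subsection{Third and fourth cumulants}

In the dense case we need three more facts. First, a set $B$ of bounded size has at least $cn^{v(B)-2}$ copies containing a given pair, so~\eqref{local} gives
\begin{align}\label{coef}
|\wh F(B)|\le Cn^{2-v(B)}.
\end{align}
Second, a polynomial $G$ of bounded degree satisfies $\|G\|_r\le C\|G\|_2$ for fixed $r$, by hypercontractivity~\cite[Theorem 10.21]{od}.
Third, for every fixed $D$ and all sufficiently large fixed $m$,
\begin{align}\label{trunc}
\|F-F_m\|_4=O(n^{-D}),\qquad F_m=\sum_{|B|\le m}\wh F(B)\xi^B.
\end{align}
Indeed, with $\delta=1-T_{ij}/\E T_{ij}$ we have
$J_{ij}=S_{ij}(1+\delta+\dots+\delta^{k-1})/\E T_{ij}+J_{ij}\delta^k$ and $\|\delta^k\|_4=O(n^{-k/2})$.
Hence $\|F-G\|_4=O(n^{-D})$ for a polynomial $G$ of some fixed degree. If $m$ is at least this degree, then
$\|F_m-G\|_4\le C\|F_m-G\|_2\le C\|F-G\|_2$.

Put $y=pq/(2-p)$ and
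\[
\lambda_3(p)=1-2p+6y=\frac{2+p-4p^2}{2-p},\qquad\lambda_4(p)=1-6pq+24y(1-2p)+72y^2.
\]
The only zero of $\lambda_3$ in $[0,1]$ is $p_*$, and it is simple. Substituting $6y=2p-1$ gives
\begin{align}\label{lam4}
\lambda_4(p_*)=2p_*(1-p_*)-1\ne0.
\end{align}

\begin{proposition}\label{cum}
Under~\eqref{cond}, $\alpha_3=(\lambda_3(p)+o(1))/s$. In the dense case,
\[
\alpha_3=\frac{\lambda_3(p)}s+O(n^{-2}),\qquad\alpha_4=\frac{\lambda_4(p)}{s^2}+O(n^{-3}).
\]
\end{proposition}

\begin{proof}
Write $\kappa(\cdots)$ for joint cumulants. The third and fourth cumulants of $L$ are $s^2(1-2p)$ and $s^2(1-6pq)$.
With $x=p\ee^\theta/(q+p\ee^\theta)$, we have $\E[R\ee^{\theta L}]/\E\ee^{\theta L}=N(\bar g(x)-a(x-p))$. Differentiating at $\theta=0$ gives
\begin{align}\label{RLL}
\kappa(R,L,L)=s^2pq\,\bar g''(p),\qquad
\kappa(R,L,L,L)=s^2\big((pq)^2\bar g'''(p)+3pq(1-2p)\bar g''(p)\big).
\end{align}
Here $pq\,\bar g''(p)/a=2y+o(1)$. In the dense case this error is exponentially small, and so is $(pq)^2\bar g'''(p)/a-6y^2$.
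With $G=F+2aL$, we obtain
\[
\kappa_3=a^3s^2(\lambda_3(p)+o(1))+\E[GR^2].
\]

We show that the last term is $o(s^2)$. Put
\[
k_{ef}=p\big(|\Delta_{ef}\wt G|+|\Delta_{ef}F|\big),\qquad z_e=|\Delta_e\wt G|+|\Delta_eR|+X_e+\sum_fk_{ef}.
\]
All moments of $z_e$ are bounded, by~\eqref{tilde} and~\eqref{local}.
Since $\Delta_e(R^2)=2R\Delta_eR+(1-2I_e)(\Delta_eR)^2$, it follows from~\eqref{ibp}, \eqref{dR} and H\"older's inequality that
\[
\E[GR^2]=2\E[R\Gamma]+o(s^2),\qquad\Gamma=pq\sum_e\Delta_e\wt G\,\Delta_eR.
\]
By~\eqref{prod} and~\eqref{local}, $|\Delta_f\Gamma|\le\sum_ek_{ef}(z_e+z_f)$. The Cauchy--Schwarz inequality and the symmetry of $k_{ef}$ give
\[
\sum_f(\Delta_f\Gamma)^2\le\sum_{e,f}k_{ef}\,z_f(z_e+z_f)^2\le4\sum_{e,f}k_{ef}(z_e^3+z_f^3)\le8\sum_ez_e^4.
\]
So $\V[\Gamma]=O(s^2)$. As $\E R=0$ and $\E R^2=o(s^2)$, the first assertion follows.

In the dense case, \eqref{trunc} lets us assume that all sets $B$ have bounded size.
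The joint cumulant of $\xi^{B_1},\dots,\xi^{B_r}$ vanishes if some pair lies in exactly one $B_i$.
It also vanishes if the sets split into two families with disjoint unions.
Otherwise we can order the sets, starting with any one, so that each shares a pair with the union of the earlier ones.
By~\eqref{coef}, summing over the first set costs $O(n^2)$, and summing over each later set costs $O(1)$.
The latter cost is $O(1/n)$ if the set shares at least three vertices with the earlier ones.

Suppose that $r\ge2$ and that at most one $B_i$ is a singleton, and put that singleton first.
The last set has at least three vertices, all of them already used.
Hence $\kappa(R,R,L)$, $\kappa(R,R,R)$, $\kappa(R,R,R,L)$ and $\kappa(R,R,R,R)$ are $O(n)$.

In $\kappa(R,R,L,L)$, the two sets coming from $R$ must intersect, and those sharing two or more pairs contribute $O(n)$.
The remaining tuples consist of $\{e,f\}$, $\{e,f'\}$ and the singletons $\{f\},\{f'\}$ in either order. Each has cumulant $(pq)^3$.
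Since $\sum_{f\ne e}\wh F(\{e,f\})=\bar g''(p)$, we get
\[
\kappa(R,R,L,L)=2s^2\big(pq\,\bar g''(p)\big)^2+O(n).
\]
Together with~\eqref{RLL} and multilinearity, this gives $\kappa_r=a^rs^2\lambda_r(p)+O(n)$ for $r=3,4$.
Finally, $\sigma^2=a^2s^2+O(n)$ and $s\asymp n$.
\end{proof}

\section{Rate of normal approximation}

Recall $\varepsilon_n$ from~\eqref{eps}. Our main result is the following.

\begin{theorem}\label{main}
If $np\to\infty$ and $n^2q\to\infty$, then
\begin{itemize}
\item[(i)] $\displaystyle\inf_{\gamma\in{\mathbb R},\,\tau>0}\dK(J_n,\gamma+\tau Z)\asymp\dK(W_n,Z)\asymp\varepsilon_n$;
\item[(ii)] $\displaystyle\dK(W_n^\circ,Z)\asymp\frac1{np\sqrt q}$.
\end{itemize}
\end{theorem}

The upper bounds come from Edgeworth expansions. Let $\chi_j(t)$ be the sum of the coefficients of $z^0,\dots,z^j$ in the formal series
\begin{align}\label{series}
\exp\Big\{-\frac{t^2}2+\sum_{r\ge3}z^{r-2}\frac{\alpha_r(\ii t)^r}{r!}\Big\}.
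\end{align}
Let $\Phi_j$ be the function that vanishes at $-\infty$ and has Fourier--Stieltjes transform $\chi_j$. Thus
\[
\Phi_1=\Phi-\frac{\alpha_3}6\Phi^{(3)},\qquad\Phi_2=\Phi_1+\frac{\alpha_4}{24}\Phi^{(4)}+\frac{\alpha_3^2}{72}\Phi^{(6)}.
\]
Put $E_j=\sup_x|\Prob(W_n\le x)-\Phi_j(x)|$.

\begin{theorem}\label{edge}
Suppose that $np\to\infty$ and $n^2q\to\infty$.
\begin{itemize}
\item[(i)] We have $E_1=O(1/s)$. Moreover, $E_1=o(1/s)$ if and only if $nq^2\to\infty$.
\item[(ii)] If $p$ is bounded away from 0 and 1, then $E_j=O(n^{-j-1})$ for every fixed $j\ge1$.
\end{itemize}
\end{theorem}

When $np\to\infty$ and $nq^2\to\infty$, part (i) and Proposition~\ref{cum} also give the constant:
\[
\dK(W_n,Z)=\frac{|2+p-4p^2|+o(1)}{6\sqrt\pi\,(2-p)\,n\sqrt{pq}}.
\]
By Proposition~\ref{var}, the condition $nq^2\to\infty$ says that $R$ fluctuates by much more than the lattice spacing of $aL$.
Part (ii) shows that in the dense case the largest atom of $J_n$ is smaller than every negative power of $n$.

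We prepare the proofs with three lemmas on $\psi(u)=\E\ee^{\ii uF}$, for small, bounded and large $u$.

\begin{lemma}\label{low}
For fixed $r\ge3$, $\alpha_r=O(\Lambda^Cs^{2-r})$. For fixed $j\ge1$ and $|t|\le\sigma s^{-1/10}$,
\[
|\psi(t/\sigma)-\chi_j(t)|\le C\Lambda^Cs^{-j-1}|t|\big(\ee^{-t^2/8}+s^{-1}\big).
\]
\end{lemma}

\begin{proof}
Call a sequence of real functions $G$ {\em regular} if $\|[G]_m\|_r\le C\Lambda^C$ for all fixed $m$ and $r$.
By~\eqref{global}, $F$ is regular. By~\eqref{tilde}, $[\wt G]_m\le\int_0^1P_t[G]_m\,{\rm d}t$, so $\wt G$ is regular whenever $G$ is.
For fixed $l\ge1$ put
\[
{\cal A}_lG=\sum_e\xi_e(1-2I_e)^l\,\Delta_e\wt G\,(\Delta_eF)^l.
\]
We claim that
\begin{align}\label{closed}
[{\cal A}_lG]_m\le CM\,[\wt G]_{m+1}\,[F]_{m+1}^l.
\end{align}
Fix $A$ and a weight $\mu$. Let $\mu'=(\mu+|\xi|/M)/2$, which is again a weight, and let $G_0=\wt G$ and $G_1=\dots=G_l=F$.
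In $\Delta_B{\cal A}_lG$, the factor $\xi_e(1-2I_e)^l$ contributes at most $|\xi_e|\le2M\mu'_e$ if $e\notin B$, and at most 1 if $e\in B$.
By~\eqref{prod}, the sum in the definition of $[{\cal A}_lG]_m$ is therefore at most
\[
CM\sum(\mu')^{(B_0\cup\dots\cup B_l)\setminus A}\prod_{k=0}^l|\Delta_{B_k}G_k|.
\]
Here the sets $B_k$ have size at most $m+1$, have a common element, and together cover $A$.
Order them so that the first meets $A$. Each $B_k$ then has a nonempty intersection with the union of $A$ and the earlier sets.
There are $O(1)$ choices of this intersection, and for each choice the sum over $B_k$ contributes at most $[G_k]_{m+1}$.
This proves~\eqref{closed}.

Let $G$ be regular. Then so is ${\cal A}_lG$. Also $\E{\cal A}_lG=O(\Lambda^Cs^2)$, because $\E|\xi_e|=2pq$ and the differences $\Delta_e$ do not depend on $I_e$.
Apply the last form of~\eqref{ibp} to $H=\ee^{\ii uF}$, for which $\nabla_eH=H(\ee^{\ii u\nabla_eF}-1)$. Taylor's formula gives
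\[
\E[(G-\E G)\ee^{\ii uF}]=-\sum_{l=1}^{m-1}\frac{(\ii u)^l}{2\,l!}\E[({\cal A}_lG)\ee^{\ii uF}]+O(\Lambda^Cs^2|u|^m).
\]
Split each ${\cal A}_lG$ into its mean and its centered part. Induction on $m$, for all regular $G$ at once, yields
\[
\E[(G-\E G)\ee^{\ii uF}]=\psi(u)\sum_{l=1}^{m-1}c_l(\ii u)^l+O(\Lambda^Cs^2|u|^m),
\]
with coefficients $c_l=O(\Lambda^Cs^2)$ that do not depend on $u$.

For $G=F$ the left side is $-\ii\psi'(u)$. Comparing Taylor coefficients at $0$ gives $c_l=\kappa_{l+1}/l!$, which proves the first assertion.
With $K(u)=\sum_{r=2}^m\kappa_r(\ii u)^r/r!$, we also get $\psi'=K'\psi+O(\Lambda^Cs^2|u|^m)$.
Since $\kappa_2\asymp s^2$ and $\Lambda=s^{o(1)}$, the real part of $K$ decreases on $[0,s^{-1/10}]$. Solving the differential equation gives
\[
|\psi(u)-\ee^{K(u)}|\le C\Lambda^Cs^2|u|^{m+1},\qquad|u|\le s^{-1/10}.
\]
For $m=10(j+3)$ and $u=t/\sigma$, this is at most $C\Lambda^Cs^{-j-2}|t|$.

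Finally, $\ee^{K(t/\sigma)}$ is the value at $z=1$ of~\eqref{series} with the sum restricted to $r\le m$.
For $0\le z\le1$ this sum has modulus at most $t^2/4$, and its $k$th derivative in $z$ is $O(\Lambda^Ct^2(|t|/s)^k)$.
Taylor's formula in $z$ gives $|\ee^{K(t/\sigma)}-\chi_j(t)|\le C\Lambda^Cs^{-j-1}|t|\ee^{-t^2/8}$.
\end{proof}

\begin{lemma}\label{mid}
Fix $U$, let $0<|u|\le U$, and write $au=2\pi k+w$ with $k\in{\mathbb Z}$ and $|w|\le\pi$. Then
\[
|\psi(u)|\le\frac{C\Lambda^C}{s^2\omega^2},\qquad\mbox{where }\omega^2=w^2+\frac{u^2q}d.
\]
\end{lemma}

\begin{proof}
Put $H=wL+uR$. Since $L+Np$ is an integer, $|\psi(u)|=|\E\ee^{\ii H}|$.
The operator ${\cal N}G=\sum_e\xi_e\Delta_eG=-\sum_e|\xi_e|\nabla_eG$ multiplies $\xi^B$ by $|B|$.
We have ${\cal N}\ee^{\ii H}=Q\ee^{\ii H}$, where
\[
Q=\sum_e|\xi_e|(1-\ee^{\ii\nabla_eH}),\qquad\beta:=\E Q=s^2\|1-\ee^{\ii\Delta_eH}\|_2^2={\cal D}(\ee^{\ii H}).
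\]
As $\E[Q\ee^{\ii H}]=0$, it follows that $\beta^2\E\ee^{\ii H}=\E[(Q-\beta)^2\ee^{\ii H}]-\E[Q\,{\cal N}\ee^{\ii H}]$.
The last expectation equals $pq\sum_e\E[\Delta_eQ\,\Delta_e\ee^{\ii H}]$. Hence
\[
\beta^2|\psi(u)|\le{\cal D}(Q)+\sqrt{\beta\,{\cal D}(Q)}.
\]
It suffices to prove that $\beta\ge cs^2\omega^2$ and ${\cal D}(Q)\le C\Lambda^Cs^2\omega^2$.

Let $f$ share one vertex with $e$. Since $\Delta_eH=w+u\Delta_eR$,
\[
\big|\Delta_f\ee^{\ii\Delta_eH}-\ii u\ee^{\ii w}\Delta_{ef}F\big|\le u^2|\Delta_{ef}F|\big(|\Delta_eR|+|\Delta_{ef}F|\big).
\]
The right side has mean $o(|u|/d)$, by~\eqref{local} and~\eqref{dR}. So~\eqref{stars} gives $|\E\Delta_f\ee^{\ii\Delta_eH}|\ge c|u|/d$.
Bessel's inequality over the $2(n-2)$ such pairs $f$ gives $\beta\ge cs^2u^2q/d$.
By~\eqref{dR} we also have $\sqrt\beta/s\ge|1-\ee^{\ii w}|-C|u|\sqrt{q/d}$. Together these give $\beta\ge cs^2\omega^2$.

Next write $Q=\ii{\cal N}H+Q'$, where $Q'=\sum_e|\xi_e|\rho(\nabla_eH)$ and $\rho(x)=1+\ii x-\ee^{\ii x}$.
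By~\eqref{pars} and~\eqref{l2} with $j=2,3$,
\[
{\cal D}({\cal N}H)=s^2w^2+u^2\sum_{|B|\ge2}|B|^3(pq)^{|B|}\wh F(B)^2\le Cs^2\omega^2.
\]
Since $|\rho(x)|\le2|x|$ and $|\rho'(x)|\le|x|$,
\[
|\Delta_fQ'|\le2|\Delta_fH|+\sum_e|\xi_e||u\Delta_{ef}F|\big(|\Delta_eH|+|u\Delta_{ef}F|\big).
\]
Both $\sum_e|\xi_e||\Delta_{ef}F|$ and $|\Delta_{ef}F|$ are at most $M[F]_2\le CM^C$. The Cauchy--Schwarz inequality therefore gives
\[
\sum_f|\xi_f||\Delta_fQ'|^2\le CM^C\Big(\sum_e|\xi_e|(\Delta_eH)^2+u^2\sum_{e,f}|\xi_e\xi_f|(\Delta_{ef}F)^2\Big).
\]
The left side has mean $2{\cal D}(Q')$. The bracket has mean $O(s^2\omega^2)$ by~\eqref{l2} and~\eqref{dR}.
It never exceeds $n^C\omega^2$, because $d/q\le n^3$.
Separating the event $\{M>C\Lambda\}$ and using~\eqref{global}, we obtain ${\cal D}(Q')\le C\Lambda^Cs^2\omega^2$.
\end{proof}

\begin{lemma}\label{high}
In the dense case, for every fixed integer $D\ge1$, we have $\psi(u)=O(n^{-D})$ uniformly for $n^{-1/10}\le|u|\le n^D$.
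\end{lemma}

\begin{proof}
Let $r\ge2$ be the least integer with $u^2b_r^2\le n^{-1/4}$. By~\eqref{stars}, $r\le D+2$. Put
\[
\theta=ub_r,\qquad\ell=\big\lfloor(n^{-1/4}\theta^{-2})^{1/r}\big\rfloor\ge1,\qquad\mbox{so that}\quad\theta^2\ell^r\asymp n^{-1/4}.
\]
If $r=2$, then $\ell^2\le Cn^{2-1/20}$. If $r\ge3$, the minimality of $r$ gives $\theta^2\ge cn^{-9/4}$, so $\ell^r\le Cn^2$.
Thus $\ell=o(n)$, and we may choose disjoint vertex sets $V_0,\dots,V_r$ with $|V_0|=\lfloor\sqrt n\rfloor$ and $|V_1|=\dots=|V_r|=\ell$.
For $1\le k\le r$, let ${\cal E}_k$ be the set of pairs between $V_0$ and $V_k$.

By~\eqref{trunc}, we may replace $F$ by $F_m$ for a fixed $m\ge D+2$ with $\|F-F_m\|_2=O(n^{-2D})$. Write
\[
uF_m=\Psi_0+\Psi_1+\Psi_2,\qquad\Psi_1=\theta\sum_{i\in V_0}\prod_{k=1}^r\sum_{j\in V_k}\xi_{ij},
\]
where $\Psi_0$ collects the sets $B$ that miss some ${\cal E}_k$.
A set that meets every ${\cal E}_k$ has a vertex in each of $V_0,\dots,V_r$.
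If it has only $r+1$ vertices, it is either a star counted in $\Psi_1$ or contains a triangle.
In the second case $\wh F(B)=0$, because each $J_{ij}$ depends only on the pairs of a bipartite graph.
So all sets in $\Psi_2$ have at least $r+2$ vertices, and~\eqref{stars} and~\eqref{coef} give
\[
\E\Psi_2^2\le Cu^2\sum_{v=r+2}^{2m}|V_0|\,\ell^rn^{v-r-1}n^{4-2v}\le\frac{C|V_0|\theta^2\ell^r}n\le Cn^{-3/4}.
\]
By hypercontractivity, replacing $\ee^{\ii\Psi_2}$ by a Taylor polynomial of large fixed degree costs $O(n^{-D})$ in $L^1$.
That polynomial is a sum of at most $n^C$ terms $G$, each bounded by $n^C$ and depending on $O(1)$ pairs.
It remains to bound $\E[G\ee^{\ii(\Psi_0+\Psi_1)}]$ for each of them.

Remove from $V_0$ the ends of the pairs on which $G$ depends, leaving a set $V_0'$.
Let ${\bf x}_k$ be the vector of indicators between $V_0'$ and $V_k$, and condition on all indicators outside ${\bf x}_1,\dots,{\bf x}_r$. This fixes $G$.
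For $\Psi=\Psi_0+\Psi_1$, applying the Cauchy--Schwarz inequality once for each ${\bf x}_k$ gives, conditionally,
\[
|\E\ee^{\ii\Psi}|^{2^r}\le\E\exp\Big\{\ii\sum_{\delta\in\{0,1\}^r}(-1)^{\delta_1+\dots+\delta_r}\Psi({\bf x}_1^{\delta_1},\dots,{\bf x}_r^{\delta_r})\Big\},
\]
where ${\bf x}_k^0,{\bf x}_k^1$ are independent copies of ${\bf x}_k$.
Every term that does not involve all of ${\bf x}_1,\dots,{\bf x}_r$ cancels.
So the right side equals $(\E\cos(\theta\eta_1\cdots\eta_r))^{|V_0'|}$,
where the $\eta_k$ are independent, and each is the difference of two independent ${\rm Bin}(\ell,p)$ variables. Finally,
\[
\E\cos(\theta\eta_1\cdots\eta_r)=1-\tfrac12\theta^2(2pq\ell)^r+O(\theta^4\ell^{2r})\in[0,1-cn^{-1/4}].
\]
Each term is therefore at most $n^C\exp\{-cn^{1/4}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{edge}]
The derivatives $\Phi_j'$ are uniformly bounded. Esseen's smoothing inequality \cite[Section XVI.3]{feller} therefore gives, for every $U>0$,
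\[
E_j\le\frac1\pi\int_{-U}^U\frac{|\psi(u)-\chi_j(\sigma u)|}{|u|}\,{\rm d}u+\frac C{\sigma U},
\]
with $C$ independent of $U$. By Lemma~\ref{low}, the range $|u|\le s^{-1/10}$ contributes $O(\Lambda^Cs^{-j-1})$.
Outside this range the contribution of $\chi_j$ is smaller than every negative power of $s$.
In the dense case $\Lambda=1$ and $cn\le s\le n$. Taking $U=n^{j+2}$ and applying Lemma~\ref{high} with $D=j+2$ proves (ii).

Now let $j=1$. By Lemma~\ref{mid}, the range $s^{-1/10}\le|u|\le\pi/a$ contributes $O(\Lambda^Cs^{-9/5})=o(1/s)$.
Taking $U=\pi/a$ gives $E_1=O(1/s)$. For a larger fixed $U$, the remaining range contributes at most
\[
C\Lambda^C\int_{\mathbb R}\frac{{\rm d}w}{s^2(w^2+q/d)}=O\Big(\frac{\Lambda^C}{s\sqrt{nq^2}}\Big).
\]
If $nq^2\to\infty$, this is $o(1/s)$, since $nq^2\ge n/2$ whenever $\Lambda>1$.
Letting $U\to\infty$ after $n\to\infty$ gives $E_1=o(1/s)$.

Conversely, suppose that $nq^2\to\vartheta<\infty$ along a subsequence. Then $a\to2$, and we claim that $R$ converges in distribution to $\sqrt{2\vartheta}\,Z$.
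For $\vartheta=0$ this follows from Proposition~\ref{var}.
For $\vartheta>0$, that proposition lets us keep only the stars with two edges, whose total variance tends to $2\vartheta$.
If $r$ such stars have a nonzero joint cumulant, their union is a connected graph with $k\le r$ edges, and the cumulant is $O(q^k)$.
Since $nq\to\infty$, the $r$th cumulant of their part of $R$ is
\[
O\Big(n^{-r}\sum_{k\le r}n^{k+1}q^k\Big)=O(nq^r),
\]
which tends to 0 for $r\ge3$. This proves the claim. Hence
\[
|\psi(2\pi/a)|=|\E\ee^{2\pi\ii R/a}|\to\ee^{-\pi^2\vartheta}>0.
\]
Put $t=2\pi\sigma/a\asymp s$, so that $\chi_1(t)\to0$.
Integration by parts on $[-x,x]$ and Chebyshev's inequality outside it give
$|\psi(t/\sigma)-\chi_1(t)|\le2(1+xt)E_1+C/x^2$ for every $x\ge1$.
If $E_1=o(1/s)$, this forces $\psi(2\pi/a)\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By passing to subsequences we may assume that $p\to p_0\in[0,1]$. We first show that
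\begin{align}\label{upper}
|\alpha_3|+|\alpha_4|\asymp\varepsilon_n,\qquad\dK(W_n,Z)=O(\varepsilon_n).
\end{align}
If $p_0\ne p_*$, then $\varepsilon_n\asymp1/s$. Proposition~\ref{cum} gives $|\alpha_3|\asymp1/s$, Lemma~\ref{low} gives $\alpha_4=o(1/s)$,
and Theorem~\ref{edge}(i) gives the bound on the distance.
If $p_0=p_*$, we are in the dense case. Then $|\alpha_4|\asymp n^{-2}$ by~\eqref{lam4}, and $\alpha_3=\lambda_3(p)/s+O(n^{-2})$ with $|\lambda_3(p)|$ of the order of $|p-p_*|$.
This gives the first relation, and Theorem~\ref{edge}(ii) with $j=2$ gives the second.
In both cases, Lemma~\ref{low} with $j=2$ shows that, uniformly for bounded $t$,
\begin{align}\label{cf}
\E\ee^{\ii tW_n}=\ee^{-t^2/2}\Big(1+\frac{\alpha_3}6(\ii t)^3+\frac{\alpha_4}{24}t^4\Big)+o(\varepsilon_n).
\end{align}

Suppose that the lower bound in (i) fails. Then, along a subsequence, $\dK(W_n,\gamma_n+\tau_nZ)=o(\varepsilon_n)$ for some $\gamma_n$ and $\tau_n>0$.
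By~\eqref{upper}, $\dK(Z,\gamma_n+\tau_nZ)=O(\varepsilon_n)$.
Comparing the distribution functions at $\gamma_n$ and at $\gamma_n+\tau_n$ shows that $\gamma_n$ and $\tau_n-1$ are $O(\varepsilon_n)$.
Let $\zeta$ be a smooth function with compact support. Its Fourier transform has an integrable derivative, so
\[
\int\zeta(t)\big(\E\ee^{\ii tW_n}-\ee^{\ii\gamma_nt-\tau_n^2t^2/2}\big)\,{\rm d}t=O\big(\dK(W_n,\gamma_n+\tau_nZ)\big)=o(\varepsilon_n).
\]
By~\eqref{cf}, this means that $\int\zeta(t)\ee^{-t^2/2}\Pi_n(t)\,{\rm d}t\to0$, where
\[
\Pi_n(t)=\frac1{\varepsilon_n}\Big(-\ii\gamma_nt+\frac{\tau_n^2-1}2t^2+\frac{\alpha_3}6(\ii t)^3+\frac{\alpha_4}{24}t^4\Big).
\]
The coefficients of $\Pi_n$ are bounded, so they converge along a further subsequence.
The limit polynomial is zero, since $\zeta$ is arbitrary. This contradicts the first relation in~\eqref{upper}, and proves (i).

For (ii), write $W_n^\circ=\tau_n^\circ W_n$. By Proposition~\ref{var} and $q^{2n-4}=o(1/d)$,
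\[
(\tau_n^\circ)^2=\frac n{n-1}\cdot\frac{\sigma^2}{g'(p)^2s^2}=1+\frac1d\Big(p+\frac q{(2-p)^2}+o(1)\Big).
\]
Hence $\dK(\tau_n^\circ Z,Z)\asymp1/d$, and the triangle inequality gives
\[
\frac cd-C\varepsilon_n\le\dK(W_n^\circ,Z)\le\frac Cd+C\varepsilon_n.
\]
By (i) we also have $\dK(W_n^\circ,Z)\ge c\varepsilon_n$.
Therefore $\dK(W_n^\circ,Z)\asymp1/d+\varepsilon_n\asymp1/(np\sqrt q)$.
\end{proof}

\end{document}
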